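# Mirror Descent on Compiled Decision Sets: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Koriche (2018, Theorem 1) states a regret bound and a per-round running time for online stochastic mirror descent on a decision set compiled into a dDNNF circuit. We give a short, self-contained proof that mirror descent attains the same regret bound, with an improved running time. Its core is one quadratic potential and one determinant. We depart from the original statement in how projections are computed: the pairwise conditional gradient method is replaced by an elementary cutting-plane routine, run to a finer accuracy than requested. Two counterexamples show that the printed statement is false without changes of this kind.

## 1. Introduction

Many online decision tasks require choosing, again and again, a solution to a fixed set of Boolean constraints. Let $\mathcal S\subseteq\{0,1\}^d$ be the nonempty set of solutions. In round $t$ the learner draws $s_t\in\mathcal S$ while the environment picks $\ell_t\in[0,1]^d$, which is then revealed. After $T$ rounds, the expected regret is

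$$R_T=\mathbb E\Big[\sum_{t=1}^T\langle\ell_t,s_t\rangle-\min_{s\in\mathcal S}\sum_{t=1}^T\langle\ell_t,s\rangle\Big].$$

*Online Stochastic Mirror Descent* (OSMD) has small regret in this game (Audibert et al., 2014). Its costly step is to project onto $\mathcal P=\mathrm{conv}(\mathcal S)$ and to write the result as a mixture of solutions. Koriche (2018) proposed compiling $\mathcal S$ into a dDNNF circuit $C$, on which linear optimization is fast, and projecting by the *Pairwise Conditional Gradient* (PCG) method. For a regularizer with condition number $\kappa=\beta/\alpha$ and tolerances $\epsilon_t=\gamma/t^2$, the main theorem of that paper asserts the regret bound (5) below, with per-round time

$$O\big(\kappa\,d^2|C|\ln(\beta dT/\gamma)\big).\tag{1}$$

**Related Work.** The original proof imports the convergence theorem of Garber & Meshi (2016) and the regret theorem of Audibert et al. (2014). Neither applies as used. The first needs a description $\{x\ge0:Ax=b\}$ of the polytope in a space where the objective is strongly convex, and lifting to mixture weights loses strong convexity. General 0/1 polytopes can be exponentially ill-conditioned (Rademacher & Shu, 2020). The second concerns exact iterates, whereas projection errors propagate (Schlisselberg et al., 2025). We know of no other proof of the theorem.

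Cutting planes have been used for projection and decomposition by Garber (2017) and Hazan et al. (2018). Mixture weights can be read from an *accuracy certificate* (Nemirovski et al., 2010) for a dual problem. This principle is due to Cox et al. (2014), and our Lemma 1 is an instance of it. With the ellipsoid method, it takes $O(d^2\ln(1/\epsilon))$ iterations of quadratic cost (see Halbey et al., 2026), which exceeds (1) on small circuits. The faster methods of Jiang et al. (2020) and Obozov & Gasnikov (2026) use volumetric barriers and fast matrix multiplication. Ene & Nguyen (2026) give another recent barrier method with certificates.

**Our Results.** We prove (i) that a certificate can be found with $O(d\ln(1/\epsilon))$ queries and as many rank-one updates; (ii) that OSMD with the resulting projections satisfies (5) within time (1), counting all arithmetic; and (iii) that both claims can fail for PCG with tolerances $\epsilon_t$. We use only textbook linear algebra and convexity, and import no convergence or regret theorem.

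Several ingredients of (i) are borrowed. The rank-one change of metric goes back to Shor (1985), and the deletion of cuts with low leverage to Vaidya (1996). From Obozov & Gasnikov (2026) we take two ideas: letting a potential pay for the correction of outdated weights, and keeping deleted cuts as a linear term. Our simplification is a quadratic potential that rises by exactly the same amount at every query, so that no barrier or recentering is needed.

## 2. Tractable Optimization via Circuits and Cuts

Norms are Euclidean. Time is counted in exact real operations, including square roots, and logarithms in running times are taken to be at least $1$.

### 2.1. Linear Optimization

The $d$ coordinates are the literals of $d/2$ binary attributes, and a solution selects one literal per attribute. As in Koriche (2018), $\mathcal S$ is the set of models of a smooth dDNNF circuit $C$ with $|C|$ edges. We need only that the children of an and-node have disjoint attributes, that those of an or-node have the same attributes, and that every attribute occurs in $C$. In particular, $|C|=\Omega(d)$.

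**Proposition 1.** For any $w\in\mathbb R^d$, a minimizer of $\langle w,s\rangle$ over $\mathcal S$ can be found in time $O(|C|)$.

*Proof.* This is the usual dynamic program. Give literal $i$ the value $w(i)$, and give the constants true and false the values $0$ and $+\infty$. Take sums at and-nodes and minima at or-nodes. By induction, each node receives the least weight of its models. To recover a minimizer, descend from the root into all children of each and-node and one best child of each or-node, visiting no node twice. ∎

### 2.2. Accuracy Certificates

**Proposition 2.** Let $g:\mathbb R^d\to\mathbb R^d$ satisfy $\|g(y)\|\le1$ and $\langle g(y),y-y^*\rangle\ge0$ for all $y$, where $y^*$ is an unknown point with $\|y^*\|\le1$. Given $\epsilon>0$, Algorithm 1 returns points $y_i$ and convex weights $\bar\lambda_i$ such that

$$\sum_i\bar\lambda_i\langle g(y_i),y_i-z\rangle\le\epsilon\qquad\text{whenever }\|z\|\le1.$$

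It uses $O(d\ln(1/\epsilon))$ evaluations of $g$ and $O(d^3\ln(1/\epsilon))$ further operations.

Each cut $g_i=g(y_i)$ carries a weight $\lambda_i$, a reference weight $\mu_i$ and a radius $r_i$. Only the cuts in an active set $\mathcal A$ may change. The letter $H$ always denotes the current value of

$$H=I+\sum_{i\in\mathcal A}r_i^2g_ig_i^\top .$$

To *reset* cut $i$ is to set $\mu_i\leftarrow\lambda_i$ and $r_i\leftarrow r_i/64$.

> **Algorithm 1**
>
> Set $\mathcal A=\varnothing$ and $M=1000d$. For $k=1,2,\dots$:
>
> 1. **Query.** Let $y_k=H^{-1}\big(\sum_{i\in\mathcal A}r_i^2\langle g_i,y_i\rangle g_i-\sum_{i<k}\mu_ig_i\big)$ and $g_k=g(y_k)$. If $g_k=0$, return $y_k$ with weight $1$.
> 2. **Insert.** Let $c=\frac14\langle g_k,H^{-1}g_k\rangle^{-1/2}$ and $v=cH^{-1}g_k$. For each $i\in\mathcal A$, subtract $r_i^2\langle g_i,v\rangle$ from $\lambda_i$. Then add $k$ to $\mathcal A$, with $\lambda_k=\mu_k=r_k=c$.
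> 3. **Repair.** Reset each $i\in\mathcal A$ with $\lambda_i<\mu_i/2$.
> 4. **Test.** If $\sum_{i\le k}\lambda_i\ge k/\epsilon$, return $y_1,\dots,y_k$ with weights proportional to $\lambda_i$.
> 5. **Prune.** If $M$ divides $k$, reset every $i\in\mathcal A$, and then repeatedly remove from $\mathcal A$ a cut of least score $r_i^2\langle g_i,H^{-1}g_i\rangle$ until $|\mathcal A|=M$.

*Proof.* We call a reset in step 3 a *repair*, and a block of $M$ iterations ending with a pruning a *phase*. The output is clearly correct if $g_k=0$.

*The weights stay positive.* We claim that $0<r_i\le\mu_i\le2\lambda_i$ after every step 3 and step 5. In step 2 we have $\langle v,Hv\rangle=1/16$, hence $r_i|\langle g_i,v\rangle|\le1/4$. So $\lambda_i$ moves by at most $r_i/4$ and remains at least $\mu_i/4$. Consequently no reset lowers the ratio $\mu_i/r_i$, and step 3 restores the claim. Once a cut has been reset in step 5, its ratio is at least $32$.

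*The potential.* Let

$$\Phi=\sum_i\lambda_i\langle g_i,y_i\rangle+\frac12\Big\|\sum_i\lambda_ig_i\Big\|^2+\frac12\sum_{i\in\mathcal A}\frac{(\lambda_i-\mu_i)^2}{r_i^2}.$$

Since $-\langle a,z\rangle\le\frac12\|a\|^2+\frac12\|z\|^2$ for any vector $a$,

$$\sum_i\lambda_i\langle g_i,y_i-z\rangle\le\Phi+\tfrac12\qquad\text{whenever }\|z\|\le1.\tag{2}$$

Step 2 changes $\sum_i\lambda_ig_i$ by $cg_k-(H-I)v=v$. Using $c\langle g_k,y_k\rangle=\langle v,Hy_k\rangle$ and the definition of $y_k$, we find that the three terms of $\Phi$ change by

$$-\sum_{i<k}\mu_i\langle g_i,v\rangle,\qquad
\sum_{i<k}\lambda_i\langle g_i,v\rangle+\frac{\|v\|^2}2,\qquad
\sum_{i\in\mathcal A}\Big((\mu_i-\lambda_i)\langle g_i,v\rangle+\frac{r_i^2\langle g_i,v\rangle^2}2\Big),$$

where all quantities are taken before the step. Inactive cuts have $\lambda_i=\mu_i$, so the linear terms cancel. Thus $\Phi$ rises by exactly $\frac12\langle v,Hv\rangle=\frac1{32}$.

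Initially $\Phi=0$, and steps 3 and 5 cannot raise it. The right side of (2) is therefore at most $k/32+1/2\le k$, which proves that the output of step 4 is correct.

*Repairs are rare.* Suppose that $m$ iterations are completed without stopping, where $m$ is a positive multiple of $M$. Taking $z=y^*$ in (2) gives $\Phi\ge-1/2$. Each repair lowers $\Phi$ by at least $(\mu_i/r_i)^2/8$, so

$$\sum_{\text{repairs}}(\mu_i/r_i)^2\le m/4+4\le m/2.$$

Hence there are at most $m/2$ repairs, and at most $m/2048$ of them concern a cut inserted in an earlier phase.

*The determinant grows.* Call a cut *bad* if it is repaired during the phase in which it was inserted. At least $m/2$ cuts are not bad. Within a phase, let $G$ be $H$ without the terms of that phase's bad cuts. Then $G=H$ at the start of the phase, and $G\preceq H$ throughout.

Inserting a cut that is not bad multiplies $\det G$ by $1+c^2\langle g_k,G^{-1}g_k\rangle\ge17/16$. Repairing a cut from an earlier phase divides one rank-one term by $64^2$, and so divides $\det G$ by at most $64^2$. Just before the pruning we pass back to $H$, using $\det H\ge\det G$.

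The resets of one pruning divide $\det H$ by at most $64^{2d}$. The scores sum to $\mathrm{tr}(I-H^{-1})\le d$, so each removal multiplies $\det H$ by at least $1-d/M=0.999$. There are $m/M$ phases and at most $m$ removals. Altogether,

$$\ln\det H\ge\frac m2\ln\frac{17}{16}-\Big(\frac m{2048}+\frac m{1000}\Big)\ln 64^2-\frac m{999}\ge\frac m{100}.\tag{3}$$

*The algorithm stops.* Let $\sigma_1,\dots,\sigma_d$ be the singular values of the matrix with columns $r_ig_i$, $i\in\mathcal A$. The triangle inequality for the trace norm and the failed test give $\sum_j\sigma_j\le\sum_{i\in\mathcal A}r_i\le2m/\epsilon$. By the AM–GM inequality,

$$\det H=\prod_j(1+\sigma_j^2)\le\prod_j(1+\sigma_j)^2\le\Big(1+\frac{2m}{d\epsilon}\Big)^{2d}.$$

With (3), this yields $m/d\le200\ln(1+2m/(d\epsilon))$, and so $m=O(d\ln(1/\epsilon))$.

*Cost.* We have $|\mathcal A|\le2M=O(d)$, and the inactive cuts enter steps 1 and 4 only through running sums. There are $O(m)$ insertions, resets and removals. After each one, the Sherman–Morrison formula updates $H^{-1}$ and all active scores in $O(d^2)$ operations. The rest of an iteration also costs $O(d^2)$. ∎

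## 3. Tractable Prediction via Certificates

Let $\mathcal K\supseteq\mathcal P$ be closed and convex, with nonempty interior. Let the regularizer $F$ be $\alpha$-strongly convex and $\beta$-smooth on $\mathcal K$, and put $\kappa=\beta/\alpha$. Its divergence and conjugate are

$$B_F(p,q)=F(p)-F(q)-\langle\nabla F(q),p-q\rangle,\qquad F^*(\theta)=\max_{x\in\mathcal K}\,\langle\theta,x\rangle-F(x).$$

Recall that $\nabla F$ is $\beta$-Lipschitz and $\nabla F^*$ is $1/\alpha$-Lipschitz. For $p\in\mathcal K$, we have $\nabla F^*(\nabla F(p))=p$ and $F^*(\nabla F(p))=\langle\nabla F(p),p\rangle-F(p)$. Like Koriche (2018), we neglect the cost of evaluating these two gradients.

### 3.1. Projection and Decomposition

The Bregman projection of a point $q$ with $\nabla F(q)=u$ is the minimizer over $\mathcal P$ of $f_u(p)=F(p)-\langle u,p\rangle$, since $f_u$ and $B_F(\cdot,q)$ differ by a constant.

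**Lemma 1.** Given $u\in\mathbb R^d$ and $\epsilon>0$, an explicit mixture $p$ of solutions with $f_u(p)-\min_{\mathcal P}f_u\le\epsilon$ can be found in time $O\big((d|C|+d^3)\ln(\kappa\beta d/\epsilon)\big)$.

*Proof.* Write $f=f_u$ and let $p^*$ be its minimizer over $\mathcal P$. Fix $s_0\in\mathcal S$ and put $\theta(y)=\nabla F(s_0)+\beta\sqrt d\,y$. The diameter of $\mathcal P$ is at most $\sqrt d$, so each $p\in\mathcal P$ has $\nabla F(p)=\theta(z_p)$ for some $z_p$ with $\|z_p\|\le1$. For $\|y\|\le2$, define

$$s(y)\in\operatorname*{Argmin}_{s\in\mathcal S}\,\langle\theta(y)-u,s\rangle,\qquad g(y)=\frac{\nabla F^*(\theta(y))-s(y)}{3\kappa\sqrt d}.$$

Then $\|g(y)\|\le1$, because $\|\nabla F^*(\theta(y))-s_0\|\le2\kappa\sqrt d$. For $\|y\|>2$, put $s(y)=s(0)$ and $g(y)=y/\|y\|$. We claim that for all $y$ and all $p\in\mathcal P$,

$$3\kappa\beta d\,\langle g(y),y-z_p\rangle\ge f(p)-f(p^*)+\langle\nabla f(p),s(y)-p\rangle.\tag{4}$$

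If $\|y\|\le2$, the left side equals $\langle\nabla F^*(\theta)-s,\theta-\nabla F(p)\rangle$, where $\theta=\theta(y)$ and $s=s(y)$. The convexity and the definition of $F^*$ give

$$\langle\nabla F^*(\theta),\theta-\nabla F(p)\rangle\ge F^*(\theta)-F^*(\nabla F(p))\ge\langle\theta,p^*\rangle-F(p^*)-\langle\nabla F(p),p\rangle+F(p).$$

Subtracting $\langle s,\theta-\nabla F(p)\rangle$ and using $\langle\theta,p^*-s\rangle\ge\langle u,p^*-s\rangle$ yields (4). If $\|y\|>2$, then $\langle g(y),y-z_p\rangle\ge1\ge\langle g(0),-z_p\rangle$, so (4) follows from the case $y=0$.

For $p=p^*$, the right side of (4) is nonnegative by optimality. Hence Proposition 2 applies, with $y^*=z_{p^*}$. Run Algorithm 1 with accuracy $\epsilon/(3\kappa\beta d)$ and return $p=\sum_i\bar\lambda_is(y_i)$. When (4) is averaged with the weights $\bar\lambda_i$, its last term vanishes, leaving $f(p)-f(p^*)\le\epsilon$. By Proposition 1, each evaluation of $g$ costs $O(|C|)$. ∎

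### 3.2. Online Stochastic Mirror Descent

> **Algorithm 2 (OSMD)**
>
> Set $u_1=0$. For $t=1,\dots,T$:
>
> 1. Apply Lemma 1 to $u_t$, with accuracy $\epsilon_t/(4\kappa T)^2$, to obtain $p_t$.
> 2. Draw $s_t$ from the mixture $p_t$, play it, and observe $\ell_t$.
> 3. Set $u_{t+1}=\nabla F(p_t)-\eta\ell_t$.

In particular, each projection meets the tolerance $\epsilon_t$. For $t\le T+1$, let $p_t^*$ be the exact minimizer of $f_{u_t}$ over $\mathcal P$.

**Theorem 1.** Let $\eta,\gamma>0$ and $\epsilon_t=\gamma/t^2$. Algorithm 2 satisfies

$$R_T\le\sqrt{\frac{2\gamma d}\alpha}(\ln T+1)+\frac1\eta\max_{s\in\mathcal S}B_F(s,p_1^*)+\frac1\eta\sum_{t=1}^TB_{F^*}\big(\nabla F(p_t^*)-\eta\ell_t,\nabla F(p_t)\big),\tag{5}$$

with the last sum taken in expectation if the losses are random or adaptive. Each round takes time

$$O\big((d|C|+d^3)\ln(\kappa^3\beta dT^4/\gamma)\big),$$

which is within (1) for $\gamma=O(\beta d)$.

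Some upper limit on $\gamma$ is implicit in (1), where $\ln(\beta dT/\gamma)$ stands for $\ln(\beta d/\epsilon_T)$. Both applications in Koriche (2018) have $\gamma\le2\beta d$.

*Proof.* The running time follows from Lemma 1. The comparison with (1) uses $d=O(|C|)$, $\ln\kappa\le\kappa$ and $T=O(\beta dT/\gamma)$.

Since $s_t$ has conditional mean $p_t$, it suffices to bound $\sum_t\langle\ell_t,p_t-s\rangle$ by the right side of (5) for every loss sequence and every $s\in\mathcal S$. Fix $t$, and write $a=p_{t+1}^*$ and $\theta=\nabla F(p_t^*)-\eta\ell_t$. The $t$-th summand in (5) is

$$D_t=F^*(\theta)+F(p_t)-\langle\theta,p_t\rangle\ge0.\tag{6}$$

Using $F^*(\theta)\ge\langle\theta,a\rangle-F(a)$ and $B_F(p_t,p_t^*)\ge0$, we get

$$\eta\langle\ell_t,p_t-a\rangle\le D_t+B_F(a,p_t^*).$$

The optimality of $a$ and the definition of $B_F$ give

$$\begin{aligned}\eta\langle\ell_t,a-s\rangle&\le\langle\nabla F(a)-\nabla F(p_t),s-a\rangle\\&=B_F(s,p_t^*)-B_F(s,a)-B_F(a,p_t^*)+\langle\nabla F(p_t^*)-\nabla F(p_t),s-a\rangle.\end{aligned}$$

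The last inner product is at most $\beta\sqrt d\,\|p_t-p_t^*\|$, and strong convexity gives $\|p_t-p_t^*\|\le\sqrt{2\gamma/\alpha}\,/(4\kappa Tt)$. Adding the two inequalities,

$$\eta\langle\ell_t,p_t-s\rangle\le D_t+B_F(s,p_t^*)-B_F(s,p_{t+1}^*)+\frac\alpha{4T}\cdot\frac1t\sqrt{\frac{2\gamma d}\alpha}.$$

If $\eta\ge\alpha/(4T)$, summing over $t$ and dividing by $\eta$ proves (5).

Otherwise, let $\Delta$ be the diameter of $\mathcal S$. Two solutions disagree on at most $\Delta^2/2$ attributes, so the regret is at most $T\Delta^2/2$. Some solution lies at distance at least $\Delta/2$ from $p_1^*$. The second term of (5) alone is therefore at least $\alpha\Delta^2/(8\eta)\ge T\Delta^2/2$. ∎

The theorem covers the Euclidean regularizer with $\mathcal K=\mathbb R^d$, and the shifted entropy of Koriche (2018) with $\mathcal K=[0,1]^d$. By (6), taking the conjugate over a larger domain can only increase the right side of (5).

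## 4. Counterexamples

The proof is now complete. The two examples below explain why we changed the projection step. Both have $\alpha=\beta=1$.

**The tolerances $\epsilon_t$ alone do not imply (5).** The mechanism is the stalling described by Schlisselberg et al. (2025). Take $\mathcal S=\{(1,0),(0,1)\}$, $F=\frac12\|\cdot\|^2$, $\gamma=1/4$, $\eta=1/T$ and $\ell_t=(1,0)$. Let $p_t=(1,0)$ in every round.

Then $p_1^*=(\frac12,\frac12)$, and $p_t^*=(1-\frac\eta2,\frac\eta2)$ for $t\ge2$. The projection errors are $1/4$ and $\eta^2/4$ respectively, so they never exceed $\epsilon_t$. Thus PCG produces this run if it starts at $(1,0)$ and stops once the tolerance is met. The regret is $T$. But $D_1=\frac14+\frac\eta2+\frac{\eta^2}2$ and $D_t=\frac54\eta^2$ for $t\ge2$, so the right side of (5) is below $T/2+\ln T+3$.

**PCG can need exponential time.** A PCG step adds $\zeta(s^+-s^-)$ to the iterate. Here $s^+$ minimizes the inner product with the gradient over $\mathcal S$, and $s^-$ maximizes it over the solutions already used. We treat both step-size rules of Garber & Meshi (2016): line search, and nonincreasing powers of two.

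Let $N=2^n-1$ with $n\ge3$. Let $\mathcal S$ encode the pairs $(i,j)$ of $n$-bit integers with $j-i\in\{0,1\}$, so that $d=4n$. Reading the bits in order and remembering the carry gives a decision diagram, and hence a circuit $C$, of size $O(d)$. The difference $j-i$ is a linear form $h$ in the positive literals, with $\|h\|^2=\frac23N(N+2)\le N^2$.

Let $a$ and $b=\mathbf 1-a$ encode $(0,0)$ and $(N,N)$. Let $w$ be the mean of the $N$ solutions $(i,i+1)$; its coordinates are $\frac12\pm\frac1{2N}$. Put

$$q=\frac{a+2w}3=\frac{2a+b}3+e.$$

Then $q\in\mathcal P$ and $h(q)=2/3$. The vector $e$ has entries $\pm\frac1{3N}$ and is orthogonal to $b-a$. Take $F=\frac12\|\cdot-q\|^2$, $T=1$ and $\gamma=1/(18N^2)$. Meeting the tolerance requires $\|p-q\|\le\frac1{3N}$, and hence $h(p)\ge1/3$.

Start PCG at $a$. At a point $a+\tau(b-a)$ with $|\tau-\frac13|>\frac1{3N}$, the gradient has the sign pattern of $\pm(b-a)$. So $\{s^+,s^-\}=\{a,b\}$, and the step stays on the segment $[a,b]$, where $h=0$.

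- With line search, the first step reaches $(2a+b)/3$. All later iterates lie within $\|e\|$ of $q$, so all later moves have $\zeta\le2\|e\|\le\sqrt d/N$.
- With powers of two, $\tau$ is a multiple of the latest step-size $\zeta$, so $|\tau-\frac13|\ge\zeta/3$. The iterates cannot leave the segment until $\zeta\le1/N$.

Since $|h(s^+-s^-)|\le1$, every step changes $h$ by at most $\sqrt d/N$. PCG therefore needs at least $N/(3\sqrt d)=2^{\Omega(d)}$ steps, whereas (1) is $O(d^4)$ here.

## 5. Conclusions

The regret bound and running time stated by Koriche (2018) can fail for OSMD with PCG, but both hold once the projection routine is replaced. The number of linear optimizations per round also falls from order $\kappa d^2$ to order $d$, up to the logarithm. Our constants were chosen for ease of checking, and the analysis assumes exact arithmetic. We have not studied the numerical behavior of Algorithm 1.

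## References

Audibert, J.-Y., Bubeck, S., and Lugosi, G. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1):31–45, 2014.

Cox, B., Juditsky, A., and Nemirovski, A. Dual subgradient algorithms for large-scale nonsmooth learning problems. *Mathematical Programming*, 148, 2014. arXiv:1302.2349.

Ene, A. and Nguyen, H. L. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.

Garber, D. Efficient online linear optimization with approximation algorithms. arXiv:1709.03093, 2017.

Garber, D. and Meshi, O. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. In *NIPS*, pp. 1001–1009, 2016.

Halbey, J., Welzel, K., and Pokutta, S. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315, 2026.

Hazan, E., Hu, W., Li, Y., and Li, Z. Online improper learning with an approximation oracle. arXiv:1804.07837, 2018.

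Jiang, H., Lee, Y. T., Song, Z., and Wong, S. C.-w. An improved cutting plane method for convex optimization, convex-concave games, and its applications. In *STOC*, pp. 944–953, 2020.

Koriche, F. Compiling combinatorial prediction games. In *ICML*, PMLR 80, pp. 2756–2765, 2018.

Nemirovski, A., Onn, S., and Rothblum, U. G. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35:52–78, 2010.

Obozov, M. and Gasnikov, A. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.

Rademacher, L. and Shu, C. The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices and polytopes. arXiv:2009.12685, 2020.

Schlisselberg, O., Sherman, U., Koren, T., and Mansour, Y. The hidden cost of approximation in online mirror descent. arXiv:2511.22283, 2025.

Shor, N. Z. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

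Vaidya, P. M. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.
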